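# Finite Generation of Projective Differential Invariants via Complete Intersection Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Projective equivariant networks are built from a short list of polynomial relative differential invariants. For planar images with $n$ channels, Li et al. [2025] found $6n-5$ such polynomials that express every second-order invariant, provided that division is allowed. In this work, we extend their theorem to every dimension $d$ and order $k\ge2$, for $n\ge d$ channels, and we study when the division can be removed. For planar second-order invariants it can: all polynomial relative invariants are given by one contraction rule, and they are generated in degrees bounded independently of $n$. More generally, the algebra of polynomial relative invariants is finitely generated if $n<d$ or $(d-1)(k-1)\le1$. We prove that it is **not** finitely generated if $n\ge d$ and $(d-1)(k-1)\ge3$. This decides the question for all pairs $(d,k)$ except $(2,3)$ and $(3,2)$. The threshold is governed by the genus of a curve determined by the jets of $d-1$ channels.

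## 1 Introduction

A differential invariant of a transformation group defines a local operator that commutes with the group. To design equivariant layers from such operators, one needs a finite list of invariants from which all others can be recovered. The projective group is a natural case to study, since it relates different views of a planar scene.

Olver [2023] classified the projective differential invariants of a grayscale image by the moving frame method. For images with $n\ge2$ channels, Li et al. [2025, Theorem 12] constructed a set $S$ of $6n-5$ polynomial relative invariants that expresses all second-order invariants. However, the expressions divide by Jacobians of pairs of channels, so they give no information where the gradients of the channels are parallel. We show that information is really lost there: some polynomial relative invariant is not a function of $S$ at all.

We therefore ask for a stronger kind of completeness, in which every polynomial relative invariant is a *polynomial* in a finite list. Such identities hold at every jet. Their existence is an instance of Hilbert's fourteenth problem, because the stabilizer of a point in the projective group is not reductive. The finiteness theorem of Kruglikov and Schneider [2026] allows denominators, and the polynomial theory of Bedratyuk [2026] concerns first derivatives at several points. Neither decides this question.

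Our contributions are as follows.

- We give an explicit, algebraically independent, complete set of relative invariants for all $k\ge2$ and $n\ge d$, with a single Jacobian as the only denominator (Theorem 3). For $d=k=2$ it has $6n-5$ elements.
- We remove all denominators in the planar second-order case, for every number of channels (Theorem 4). For two channels we determine the generators and their single relation (Proposition 11).
- We decide finite generation for all $(d,k,n)$, apart from $n\ge d$ with $(d,k)=(2,3)$ or $(3,2)$ (Theorem 5). This is our main result. In particular, no finite polynomial generating set exists for color images in any order $k\ge4$.

## 2 Method

### 2.1 Basic concepts and notations

Let $d,k,n\ge1$, and let $\mathbf u=(u^{[1]},\dots,u^{[n]})$ be a smooth function on an open subset of $\mathbb R^d$. An element $g\in\mathrm{PGL}(d+1,\mathbb R)$ acts by $g\cdot\mathbf u=\mathbf u\circ g^{-1}$. It carries the $k$-jet $z$ of $\mathbf u$ at $x$ to a $k$-jet $g\cdot z$ at $g\cdot x$.

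**Definition 1** *A polynomial $R$ in the derivatives $\partial^\alpha u^{[i]}$, $|\alpha|\le k$, is a **relative invariant of weight** $w\in\mathbb Z$ if*
$$R(g\cdot z)=\det(Dg(x))^{-w}R(z)$$
*whenever $g\cdot x$ is defined. We write $\mathcal R(d,k,n)$ for the algebra spanned by the relative invariants of all weights.*

For $d=2$, the factor $\det(Dg(x))^{-1}$ is the multiplier $W$ of Li et al. [2025].

### 2.2 Jets as homogeneous forms

Let $V=\mathbb R^{d+1}$, with coordinates $(Y_0,Y')$ and $e_0=(1,0,\dots,0)$. Let $P\subset\mathrm{SL}(V)$ be the stabilizer of the vector $e_0$. It acts on $\mathbb R^d$ by
$$y\mapsto \frac{\mathbf Ay}{1+a(y)},\qquad \det\mathbf A=1,\quad a\text{ a linear form}.$$
Let $M$ be the space of forms of degree $k$ on $V$ that vanish at $e_0$. To a scalar function with homogeneous Taylor components $u_0,u_1,\dots$ we attach
$$T(Y)=\sum_{j=1}^k\binom{-j}{k-j}Y_0^{k-j}u_j(Y')\in M.\tag{1}$$
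Finally, put
$$Z_n=\{(X,T_1,\dots,T_n)\in (V\setminus0)\times(\mathrm{Sym}^kV^*)^n : T_1(X)=\dots=T_n(X)=0\}.$$
We write $\mathcal O(Z_n)$ for the ring of regular functions on this variety.

**Lemma 2** *The map (1) induces isomorphisms*
$$\mathcal R(d,k,n)\cong\mathbb R[u^{[1]},\dots,u^{[n]}]\otimes\mathbb R[M^n]^P,\qquad \mathbb R[M^n]^P\cong\mathcal O(Z_n)^{\mathrm{SL}(V)}.$$

All proofs are given in Appendix B.

### 2.3 Fundamental invariants of arbitrary order

Assume $n\ge d$ and $k\ge2$. Let $\mathbf G=(\partial_ju^{[i]})_{1\le i,j\le d}$, let $\mathbf G^\#$ be its adjugate, and put $\mathcal J=\det\mathbf G$. Define polynomials $N^{[i]}_\alpha$ in the $k$-jet by
$$u^{[i]}\!\left(x+\frac{\mathcal J\,\mathbf G^\#y}{1+\frac1{d+1}\nabla\mathcal J\cdot\mathbf G^\#y}\right)=\sum_{|\alpha|\le k}N^{[i]}_\alpha y^\alpha+O(|y|^{k+1}),\tag{2}$$
where $\mathbf G$, $\mathcal J$ and $\nabla\mathcal J$ are evaluated at $x$. For each $i\le d$, discard the coefficients of $y_1,\dots,y_d$ and of $y_i^2$. Let $S^*$ consist of $\mathcal J$ and the remaining coefficients.

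**Theorem 3** *The polynomials $\mathcal J$ and $N^{[i]}_\alpha$ are relative invariants of weights $1$ and $2|\alpha|$. The set $S^*$ has $n\binom{d+k}{d}-d^2-d+1$ algebraically independent elements, and*
$$\mathcal R(d,k,n)[\mathcal J^{-1}]=\mathbb R[S^*,\mathcal J^{-1}].$$
*Two jets with $\mathcal J\ne0$ are projectively equivalent if and only if the ratios $N^{[i]}_\alpha/\mathcal J^{2|\alpha|}$ agree on them.*

Thus completeness with division holds uniformly in $d$ and $k$. We now turn to completeness without division.

### 2.4 Planar second-order invariants without denominators

Let $d=k=2$. In the basis $(m_c)=(Y_0Y_1,Y_0Y_2,Y_1^2,Y_1Y_2,Y_2^2)$ of $M$, the form (1) of channel $i$ has coordinates
$$(T_i^c)=\big(-u_x^{[i]},\,-u_y^{[i]},\,\tfrac12u_{xx}^{[i]},\,u_{xy}^{[i]},\,\tfrac12u_{yy}^{[i]}\big).$$
Define a constant tensor $\mu$ by $Y_aY_b=\sum_c\mu^c_{ab}m_c$, where $a\in\{1,2\}$ and $b\in\{0,1,2\}$. A **complete contraction** is formed from a product of copies of $\mu$ and of the $T_i$. All its $a$-indices are contracted in pairs, all $b$-indices in triples, and all $c$-indices in groups of five, each group with a Levi-Civita symbol.

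**Theorem 4** *For $d=k=2$ and every $n$, the algebra $\mathbb R[M^n]^P$ is the linear span of the complete contractions, and it is finitely generated. For $n\ge4$, it is generated by the determinants $\det(T_{i_1},\dots,T_{i_5})$ and the polarizations of any homogeneous generating set for four channels. Hence $\mathcal R(2,2,n)$ is generated in degrees bounded independently of $n$.*

The proof replaces $P$ by the reductive group $\mathrm{SL}_2\times\mathrm{SL}_3\times\mathrm{SL}_5$.

### 2.5 The threshold for finite generation

**Theorem 5**

1. *If $n<d$ or $(d-1)(k-1)\le1$, then $\mathcal R(d,k,n)$ is finitely generated.*
2. *If $n\ge d$ and $(d-1)(k-1)\ge3$, then $\mathcal R(d,k,n)$ is not finitely generated.*

Part 1 combines Theorem 4 with classical arguments. For part 2, assume in the rest of this subsection that
$$\kappa:=(d-1)(k-1)-2\ge1.$$
We fix generic values for the first $d-1$ channels. Let $T_i=\sum_{|\alpha|=k}\theta_{i\alpha}X^\alpha$, $1\le i<d$, have indeterminate coefficients. Put $F=\mathbb Q(\theta_{i\alpha})$, and let $K$ be its algebraic closure.

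These forms cut out a smooth connected curve $C\subset\mathbb P^d_K$ with canonical bundle $\mathcal O(\kappa)$, so $C$ has genus at least two. Since $C$ is a complete intersection, its coordinate ring $A=K[X]/(T_1,\dots,T_{d-1})$ satisfies $A_j=H^0(C,\mathcal O(j))$. Put $H=A_k$. The dual of the evaluation map defines a vector bundle $Q$ on $C$:
$$0\to\mathcal O(-k)\to H^*\otimes\mathcal O\to Q\to0.\tag{3}$$
It has rank $r=\binom{d+k}{d}-d$ and determinant $\mathcal O(k)$. Consider the $K$-algebra
$$\Sigma=\bigoplus_{m\ge0,\ p\in\mathbb Z}H^0\big(C,(\mathrm{Sym}^mQ)(p)\big).$$

We first transfer finite generation to this curve.

**Lemma 6** *If $\mathcal R(d,k,n)$ is finitely generated for some $n\ge d$, then so is $\Sigma$.*

The next two lemmas turn finite generation into a condition on $Q$.

**Lemma 7** *The bundle $Q$ is semistable, and $H^0(Q(-1))=0$.*

**Lemma 8** *If $\Sigma$ is finitely generated, then $\pi^*Q\cong\mathcal L^{\oplus r}$ for some finite étale cover $\pi:C'\to C$ and some line bundle $\mathcal L$ on $C'$.*

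Finally, we exclude such a cover by differentiating with respect to the coefficients $\theta_{i\alpha}$. This requires one computation with syzygies.

**Lemma 9** *The map $H^*\otimes H^0(Q)\to H^0(Q\otimes Q)$ induced by (3) is surjective.*

**Lemma 10** *No cover as in Lemma 8 exists.*

Lemmas 6, 8 and 10 together prove part 2 of Theorem 5.

## 3 Examples

### 3.1 Two channels in the plane

Let $d=k=n=2$, and let $g_i,q_i$ be the linear and quadratic Taylor components of $u^{[i]}$. For $g=ay_1+by_2$, put $g^\perp=(-b,a)$. Define two binary cubics and a discriminant:
$$t(\lambda)=(\lambda_1q_1+\lambda_2q_2)\big((\lambda_1g_1+\lambda_2g_2)^\perp\big),\qquad c=g_1q_2-g_2q_1,\qquad \Delta=\operatorname{disc}(c).$$
The set $S$ of Li et al. [2025] consists of $u^{[1]},u^{[2]},\mathcal J$ and the four coefficients of $2t$.

**Proposition 11** *The algebra $\mathcal R(2,2,2)$ is generated by $S$ and $\Delta$, with the single relation $\mathcal J^2\Delta=\operatorname{disc}(t)$.*

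The jets at the origin of $(y_1,\,y_2^2)$ and $(y_1,\,y_2^2-y_1^2)$ both have $\mathcal J=0$ and $t=\lambda_1^2\lambda_2$, while $\Delta$ equals $0$ and $4$, respectively. So $\Delta$ is not a function of $S$. Appending zero channels gives the same conclusion for every $n\ge2$.

### 3.2 Other orders and dimensions

Grayscale planar images have $n<d$, so they admit a finite generating set in every order. Table 1 lists the cases with $n\ge d$.

Table 1: Is $\mathcal R(d,k,n)$ finitely generated when $n\ge d$?

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| $d=1$ | yes | yes | yes | yes |
| $d=2$ | yes | yes | open | no |
| $d=3$ | yes | open | no | no |
| $d\ge4$ | yes | no | no | no |

## 4 Conclusion

We have extended the completeness theorem for projective relative invariants to all dimensions and orders, and removed its denominators in the original planar second-order setting. When $n\ge d$ and $(d-1)(k-1)\ge3$, no finite list can do without denominators, although inverting one Jacobian is always enough.

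One limitation is that we do not settle $(d,k)=(2,3)$ and $(3,2)$ with $n\ge d$. There the curve $C$ is elliptic, and the proof of Lemma 9 fails. We also have not computed a minimal generating set of $\mathcal R(2,2,n)$ for $n\ge3$. Finally, the negative result concerns polynomial generation only, since finite separating sets always exist [Derksen and Kemper, 2015].

## References

L. Bedratyuk. Polynomial joint first-order differential projective invariants. arXiv:2608.30016, 2026.

I. Coandă. On the stability of syzygy bundles. *International Journal of Mathematics*, 22, 2011.

H. Derksen and G. Kemper. *Computational Invariant Theory*, 2nd edition. Springer, 2015.

M. Fels and P. J. Olver. Moving coframes: II. *Acta Applicandae Mathematica*, 55:127–208, 1999.

A. R. Gover. Invariants on projective space. *Journal of the AMS*, 7:145–158, 1994.

A. R. Gover. Invariant theory for a parabolic subgroup of $\mathrm{SL}(n+1,\mathbb R)$. *Proceedings of the AMS*, 123:1543–1553, 1995.

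M. Green. Koszul cohomology and the geometry of projective varieties. *Journal of Differential Geometry*, 19:125–171, 1984.

F. D. Grosshans. *Algebraic Homogeneous Spaces and Invariant Theory*. Springer, 1997.

*Hilbert's 14th problem for $\mathbb G_a\times\mathbb G_a$*. arXiv:2612.09366, 2026.

D. Huybrechts and M. Lehn. *The Geometry of Moduli Spaces of Sheaves*, 2nd edition. Cambridge University Press, 2010.

B. Kruglikov and E. Schneider. Scalar relative differential invariants. arXiv:2604.15473, 2026.

A. Landesman and D. Litt. Geometric local systems on very general curves and isomonodromy. *Journal of the AMS*, 37, 2024.

Y. Li, Y. Qiu, Y. Chen, L. He, L. Hu, and Z. Lin. Projective equivariant networks via second-order fundamental differential invariants. In *NeurIPS*, 2025.

G. Marí Beffa and P. J. Olver. Differential invariants for parametrized projective surfaces. *Communications in Analysis and Geometry*, 7, 1999.

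S. Mukai. Counterexample to Hilbert's fourteenth problem for the 3-dimensional additive group. RIMS preprint 1343, 2001.

P. J. Olver. Projective invariants of images. *European Journal of Applied Mathematics*, 34:936–946, 2023.

V. L. Popov. Stability criteria for the action of a semisimple group on a factorial manifold. *Mathematics of the USSR-Izvestiya*, 4:527–535, 1970.

S. A. Strømme. On parametrized rational curves in Grassmann varieties. In *Space Curves*. Springer, 1987.

R. Weitzenböck. Über die Invarianten von linearen Gruppen. *Acta Mathematica*, 58:231–293, 1932.

H. Weyl. *The Classical Groups*, 2nd edition. Princeton University Press, 1946.

K. Yasutake. On projective space bundle with nef normalized tautological divisor. arXiv:1104.5084, 2011.

## A Related work

### A.1 Differential invariants

Theorem 3 applies the moving frame method [Fels and Olver, 1999] with the trace normalization familiar from projective connections. Its closest predecessors are Marí Beffa and Olver [1999], Olver [2023] and Li et al. [2025]. Gover [1994, 1995] constructs polynomial projective invariants by contracting derivatives of homogeneous functions, and Lemma 2 uses the same homogeneous lift. Kruglikov and Schneider [2026] prove that relative invariants of all orders are finitely generated as a differential algebra after localization. Their special affine example shows that localization is needed. In that example the stabilizer is reductive, so each fixed order is finitely generated. The failure in Theorem 5 occurs at a fixed order.

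### A.2 Invariant theory and vector bundles

Linear counterexamples to Hilbert's fourteenth problem go back to Nagata. They are known for $\mathbb G_a^3$ [Mukai, 2001] and for $\mathbb G_a^2$ [arXiv:2612.09366]. The existence of such examples does not decide the problem for the particular representations $M^n$.

Theorem 4 uses the codimension-two principle [Grosshans, 1997], with a matrix presentation suggested by that of Strømme [1987] for bundles on the line. The section count in Lemma 7 is the vanishing argument of Green [1984], which Coandă [2011] applied to the stability of syzygy bundles. The second half of the proof of Lemma 8 is a known result [Yasutake, 2011], included for convenience. Lemma 10 is in the spirit of the isomonodromy arguments of Landesman and Litt [2024].

## B Detailed proofs

All groups and representations below are defined over $\mathbb Q$. Taking invariants commutes with field extension, and finite generation is unaffected by it. We may therefore pass to any algebraically closed field of characteristic zero.

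### B.1 Proof of Lemma 2

**Proof.** Translations preserve all derivatives. So Definition 1 need only be checked at $x=0$, for maps $y\mapsto\mathbf Ay/(1+a(y))$ with $\mathbf A$ invertible. This group is the semidirect product of $P$ and the torus $\operatorname{diag}(s,1,\dots,1)$. The $P$-invariants decompose into weight vectors of that torus, and these are exactly the relative invariants.

The form (1) is the degree-$k$ Taylor component at $e_0$ of the function $u(X'/X_0)$. Since $P$ acts linearly and fixes $e_0$, the map $(u_1,\dots,u_k)\mapsto T$ is equivariant. It is bijective because the binomial coefficients in (1) are nonzero. The values $u_0$ are fixed by $P$. This gives the first isomorphism.

The group $\mathrm{SL}(V)$ is transitive on $V\setminus0$, with stabilizer $P$ at $e_0$, and the fiber of $Z_n$ over $e_0$ is $M^n$. Restriction to this fiber gives the second isomorphism. $\square$

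### B.2 Proof of Theorem 3

**Proof.** Consider the cross section
$$\mathcal K=\Big\{x=0,\quad u^{[i]}_1=y_i\ \ (i\le d),\quad \textstyle\sum_{i\le d}\partial_iu^{[i]}_2=0\Big\}.$$
The last equation determines the coefficient of $y_i^2$ in $u^{[i]}$ for each $i\le d$. Hence $\mathcal K$ is an affine space whose coordinates are the Taylor coefficients retained in $S^*$.

Let $z$ be a jet at $x$ with $\mathcal J\ne0$. Every projective map sending $0$ to $x$ has the form $h(y)=x+\mathbf Ay/(1+a(y))$. For the jet of $\mathbf u\circ h$ to lie in $\mathcal K$, we need $\mathbf A=\mathbf G^{-1}$.

Write the first $d$ components of $\mathbf u(x+\mathbf G^{-1}y)-\mathbf u(x)$ as $v(y)=y+v_2(y)+\cdots$. From $\det Dv(y)=\mathcal J(x+\mathbf G^{-1}y)/\mathcal J(x)$ we obtain
$$\operatorname{div}v_2=\nabla\mathcal J\cdot\mathbf G^{-1}y/\mathcal J.$$
The quadratic part of $v(y/(1+a(y)))$ is $v_2-a(y)y$, with divergence $\operatorname{div}v_2-(d+1)a$. Thus there is exactly one normalizing map $h$, and it has
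$$a(y)=\frac{\nabla\mathcal J\cdot\mathbf G^{-1}y}{(d+1)\mathcal J}.$$

By uniqueness, the Taylor coefficients $I^{[i]}_\alpha$ of $\mathbf u\circ h$ are absolute invariants and determine the orbit of $z$. Replacing $y$ by $\mathcal J^2y$ gives (2), so $N^{[i]}_\alpha=\mathcal J^{2|\alpha|}I^{[i]}_\alpha$. The chain rule shows that $\mathcal J$ has weight one, and the other weights follow.

If $R$ has weight $w$, then $R/\mathcal J^w$ is an absolute invariant. It equals the value of $R$ at the normalized jet, which is a polynomial in the retained $I^{[i]}_\alpha$. Finally, these coordinates take arbitrary values, and rescaling one spatial coordinate changes $\mathcal J$ without changing them. This proves algebraic independence. $\square$

### B.3 Proof of Theorem 4

**Proof.** Work over $\mathbb C$, and let $L=\langle Y_1,Y_2\rangle\subset V^*$. The group
$$\Gamma=\mathrm{SL}(L)\times\mathrm{SL}(V^*)\times\mathrm{SL}(M)$$
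acts on the $30$-dimensional space $\mathcal H=\operatorname{Hom}(L\otimes V^*,M)$, which contains $\mu$.

For $\nu\in\mathcal H$, let $\tau(\nu)\in L\otimes V^*$ be its vector of signed $5\times5$ minors. The map $\tau$ is equivariant. It is nonzero exactly when $\nu$ is surjective, and then $\tau(\nu)$ spans $\ker\nu$. The group $\mathrm{SL}(M)$ acts simply transitively on the fiber over each nonzero tensor.

Now $\tau(\mu)$ is a nonzero multiple of $Y_1\otimes Y_2-Y_2\otimes Y_1$, and $\mathrm{SL}(V^*)$ is transitive on tensors of rank two. Hence $\Gamma\mu$ is the open set where $\tau$ has rank two. Its complement has two parts. The nonsurjective maps have codimension two, and the preimage of the rank-one tensors has dimension $4+24=28$. So the complement has codimension two.

A pair $(\mathbf A,\mathbf B)\in\mathrm{SL}(L)\times\mathrm{SL}(V^*)$ fixes $\tau(\mu)$ exactly when $\mathbf B|_L=\mathbf A$. The maps $\mathbf B$ that occur preserve $L$ and act trivially on $V^*/L$, so they form $P$. The third component of an element fixing $\mu$ is then the natural action of $P$ on $M$. Therefore
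$$\mathbb C[\mathcal H\times M^n]^\Gamma=\mathcal O(\Gamma\mu\times M^n)^\Gamma\cong\mathbb C[M^n]^P,$$
where the equality is extension across codimension two and the isomorphism is evaluation at $\mu$.

Since $\Gamma$ is reductive, the left side is finitely generated. By the first fundamental theorem for special linear groups, it is spanned by contractions with Levi-Civita symbols. The remaining assertion follows from the polarization theorem of Weyl [1946, Chapter II]: for any subgroup of $\mathrm{SL}_m$, the invariants of $n\ge m-1$ vectors are generated by the determinants and the polarizations of generators for $m-1$ vectors. Polarization preserves degree. $\square$

### B.4 Proof of Theorem 5, part 1

**Proof.** If $k=1$, then $P$ acts through the reductive group $\mathrm{SL}_d$. If $d=1$, then $P=\mathbb G_a$, whose linear representations have finitely generated invariants [Weitzenböck, 1932]. The case $d=k=2$ is Theorem 4.

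Suppose $n<d$. Let $\overline Z\subset V\times(\mathrm{Sym}^kV^*)^n$ be the affine scheme defined by the $n$ equations $T_i(X)=0$. Its open part $Z_n$ is smooth of codimension $n$. The remaining part, $X=0$, has codimension $d+1\ge n+2$ in the ambient space. So $\overline Z$ is a complete intersection that is regular in codimension one, and hence it is normal. It follows that $\mathcal O(Z_n)=\mathcal O(\overline Z)$. This ring is finitely generated, and so are its $\mathrm{SL}(V)$-invariants. $\square$

### B.5 Proof of Lemma 6

**Proof.** Setting the extra channels to zero maps $\mathcal R(d,k,n)$ onto $\mathcal R(d,k,d)$. So we may assume $n=d$. Work over $K$ and put $\mathcal A=\mathcal O(Z_d)$. By Lemma 2, $\mathcal A^{\mathrm{SL}(V)}$ is finitely generated.

Let $B=(\mathrm{Sym}^kV^*)^{d-1}$, let $b\in B(K)$ be our generic tuple, and let $Z_b$ be the fiber of $Z_d\to B$ over $b$. The homomorphism $\mathbb Q[B]\to K$ defined by $b$ is flat. Flat base change gives
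$$\mathcal A/\mathfrak m_b\mathcal A=\mathcal O(Z_{d,\mathbb Q})\otimes_{\mathbb Q[B]}K=\mathcal O(Z_b).$$
Choose a splitting $\mathrm{Sym}^kV^*\cong\langle T_1,\dots,T_{d-1}\rangle\oplus H$. Then $Z_b$ is the product of $\mathbb A^{d-1}$ with the total space of $Q^*$ pulled back to the punctured cone over $C$. Hence $\mathcal O(Z_b)$ is a polynomial ring over $\Sigma$, and it suffices to show that $\mathcal O(Z_b)$ is finitely generated.

The stabilizer $\Gamma_b\subset\mathrm{SL}(V)$ is finite, since $C$ spans $\mathbb P^d$ and has genus at least two. For a linear representation of a semisimple group with finite generic stabilizer, the generic orbit is closed [Popov, 1970]. So the orbit of $b$ is closed. Let $I\subset K[B]$ be its ideal.

The quotient $\mathcal A/I\mathcal A$ is an equivariant algebra over $\mathrm{SL}(V)/\Gamma_b$ with fiber $\mathcal O(Z_b)$. Its invariants are therefore $\mathcal O(Z_b)^{\Gamma_b}$. By reductivity they form a quotient of $\mathcal A^{\mathrm{SL}(V)}$, so they are finitely generated. The domain $\mathcal O(Z_b)$ is integral over this subring, and the extension of fraction fields is finite. By finiteness of integral closure, $\mathcal O(Z_b)$ is a finite module over it. $\square$

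### B.6 Proof of Lemma 7

We use the following standard facts about bundles on a smooth projective curve of genus $\gamma$ in characteristic zero [Huybrechts and Lehn, 2010]:

- The maximal destabilizing subbundle is unique, and it descends to any field of definition of the bundle.
- Symmetric powers of semistable bundles are semistable.
- A semistable bundle has no nonzero sections if its slope is negative, and it is globally generated if its slope exceeds $2\gamma-1$.

**Proof.** Put $a_j=\binom{d-1+j}{j}$. Then
$$r=a_1+\dots+a_{k-1}+(a_k-d+1).$$
These $k$ summands are nondecreasing, because $a_k-a_{k-1}=\binom{d-2+k}{k}\ge d-1$. Comparing averages gives
$$\frac{\dim A_c-1}{c}=\frac{a_1+\dots+a_c}{c}\le\frac rk\qquad(1\le c<k).\tag{4}$$

The model $C_F$ of $C$ over $F$ is the generic fiber of the incidence variety in $\mathbb P^d_{\mathbb Q}\times B$. That variety is a vector bundle over $\mathbb P^d_{\mathbb Q}$, so it is smooth with Picard group generated by $\mathcal O(1)$. Taking closures of divisors shows that $\mathcal O(1)$ also generates $\operatorname{Pic}(C_F)$.

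Suppose $Q^*$ is not semistable. Its maximal destabilizing subbundle, of rank $s<r$, descends to $C_F$. Its determinant is therefore $\mathcal O(-c)$ for an integer $c$, and $c/s<k/r$. In particular $c<k$. The inclusion gives a nonzero section
$$\sigma\in H^0\big((\Lambda^sQ^*)(c)\big)\subset\Lambda^sH\otimes A_c.$$

Choose general points $x_0,\dots,x_r\in C$. Evaluation at their representatives gives a basis of $H^*$. In this basis $\sigma$ has coordinates $\sigma_J\in A_c$, indexed by the $s$-element subsets $J\subset\{0,\dots,r\}$. The fiber of $Q^*$ at $x_j$ is the kernel of evaluation at $x_j$. Hence $\sigma_J(x_j)=0$ for all $j\in J$.

Some $\sigma_J$ is nonzero and vanishes at $s$ general points, so $\dim A_c\ge s+1$. Thus $c\ge1$, and (4) gives $s/c\le r/k$. This contradicts $c/s<k/r$, so $Q$ is semistable.

Taking $c=1$ in (4) gives $r/k\ge d\ge2$. Hence $Q(-1)$ has negative slope and no nonzero sections. $\square$

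### B.7 Proof of Lemma 8

**Proof.** To the bidegree $(m,p)$ attach the number $\delta=mk+pr$. The bundle $(\mathrm{Sym}^mQ)(p)$ is semistable of slope $\delta\deg(C)/r$. So nonzero homogeneous elements of $\Sigma$ have $\delta\ge0$.

Take finitely many nonconstant homogeneous generators, with numbers $(m_i,\delta_i)$. Choose $N\ge1$ such that $m_i<N\delta_i$ whenever $\delta_i>0$. The bidegree $(Nr,\,1-Nk)$ has $\delta=r>0$ and $m=N\delta$. For a large multiple of it, the corresponding bundle is globally generated.

Let $\xi$ be a nonzero vector in a fiber of $Q^*$. By global generation, some monomial in the generators with $m=N\delta>0$ does not vanish at $\xi$. By the choice of $N$, one of its factors has $\delta_i=0$. That factor is nonconstant, so $m_i>0$. Taking suitable powers of all such generators gives, for some $l\ge1$, sections
$$\phi_1,\dots,\phi_e\in H^0\big(\mathrm{Sym}^{lr}Q\otimes(\det Q)^{-l}\big)$$
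with no common zero on $Q^*$ outside the zero section.

These sections define an equivariant map from the $\mathrm{PGL}_r$-bundle of projective frames of $Q^*$ to the space of $e$-tuples of forms of degree $lr$ in $r$ variables. A tuple without common zeros defines a finite morphism from $\mathbb P^{r-1}$. Its stabilizer preserves each fiber of that morphism, and is therefore finite.

The orbit of such a tuple is also closed. Indeed, $r$ general linear combinations of its members have nonzero resultant, and this resultant is an $\mathrm{SL}_r$-invariant. So every tuple in the orbit closure has no common zero, and its orbit has the same dimension.

Invariant polynomials in the tuple give regular functions on the projective curve $C$, so they are constant. Since invariants separate closed orbits, the frame bundle maps to a single orbit. The preimage of one point of this orbit is a principal bundle over $C$ for a finite group. It is a finite étale cover on which $\mathbb P(Q)$ becomes trivial, as required. $\square$

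### B.8 Proof of Lemma 9

**Proof.** Tensor (3) with $Q$. It suffices to show that $H^1(Q(-k))\to H^*\otimes H^1(Q)$ is injective. By Serre duality, this is the surjectivity of
$$A_k\otimes U_\kappa\to U_{\kappa+k},\qquad\text{where}\quad U_j=H^0(Q^*(j))=\ker(A_k\otimes A_j\to A_{k+j}).$$

We claim that the $A$-module $\bigoplus_jU_j$ is generated by $U_1$. Lift an element of $U_j$ to $K[X]_k\otimes K[X]_j$. Its image under multiplication is $\sum_iT_if_i$ for some forms $f_i$ of degree $j$. Subtracting $\sum_iT_i\otimes f_i$ gives another lift, which is a syzygy among the monomials of degree $k$. Such syzygies are generated by the linear ones,
$$X_aX^\beta\otimes X_b-X_bX^\beta\otimes X_a,\qquad|\beta|=k-1.$$
This proves the claim. Since $\kappa\ge1$, we conclude that
$$U_{\kappa+k}=A_kA_{\kappa-1}U_1=A_kU_\kappa.\qquad\square$$

### B.9 Proof of Lemma 10

**Proof.** Let $\mathcal D$ be the sheaf on $C$ associated with the graded module $\Omega_{A/\mathbb Q}$ of differentials over $\mathbb Q$. This module has generators $\mathrm dX_j$ of degree one and $\mathrm d\theta_{i\alpha}$ of degree zero. Its relations are
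$$\sum_j\frac{\partial T_i}{\partial X_j}\,\mathrm dX_j+\sum_\alpha X^\alpha\,\mathrm d\theta_{i\alpha}=0\qquad(1\le i<d).$$

*Step 1: the sections of $\mathcal D\otimes Q$.* The vector $(X^\alpha)$ vanishes nowhere on $C$, so the presentation gives an exact sequence
$$0\to\mathcal O(-1)^{d+1}\to\mathcal D\to E^{\oplus(d-1)}\to0,$$
where $E$ is the cokernel of $(X^\alpha):\mathcal O(-k)\to(\mathrm{Sym}^kV^*)^*\otimes\mathcal O$. This map factors through $H^*\otimes\mathcal O$, so $E\cong Q\oplus\mathcal O^{d-1}$. Consider the maps
$$\Omega_{K/\mathbb Q}\otimes_KH^0(Q)\longrightarrow H^0(\mathcal D\otimes Q)\longrightarrow H^0(E\otimes Q)^{\oplus(d-1)}.$$
The second is injective by Lemma 7, and the composite is surjective by Lemma 9. Hence every global section of $\mathcal D\otimes Q$ has the form
$$\sum_{i,\alpha}\mathrm d\theta_{i\alpha}\otimes s_{i\alpha},\qquad s_{i\alpha}\in H^0(Q).\tag{5}$$

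*Step 2: a cover gives a connection.* By a connection on a bundle $\mathcal F$ we mean an additive sheaf map $\nabla:\mathcal F\to\mathcal D\otimes\mathcal F$ with $\nabla(fs)=\mathrm df\otimes s+f\nabla s$. Differentiation of homogeneous functions is a connection on $\mathcal O(k)$.

Suppose $\pi^*Q\cong\mathcal L^{\oplus r}$ with $\pi$ finite étale. Then $\mathrm d$ extends uniquely to a derivation $\mathcal O_{C'}\to\pi^*\mathcal D$, and connections pull back. In particular, $\mathcal L^{r}\cong\pi^*\mathcal O(k)$ has a connection. Dividing its local connection forms by $r$ gives a connection on $\mathcal L$, and hence a connection $\nabla'$ on $\pi^*Q$. The formula
$$\nabla s=\frac1{\deg\pi}\operatorname{tr}_\pi\nabla'(\pi^*s)$$
then defines a connection on $Q$.

*Step 3: the contradiction.* Reduce $\nabla$ modulo the forms $\mathrm d\theta_{i\alpha}$, that is, pass to differentials over $K$. By (5), the resulting connection $\overline\nabla$ kills every global section of $Q$.

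Let $h_0,\dots,h_r$ be a basis of $H$, and let $s_0,\dots,s_r\in H^0(Q)$ be the images of the dual basis. By (3), on the open set $h_0\ne0$ the sections $s_1,\dots,s_r$ form a frame, and
$$s_0=-\sum_{j=1}^r\frac{h_j}{h_0}\,s_j.$$
Applying $\overline\nabla$ shows that each $h_j/h_0$ has zero differential over $K$ on the cone over $C$. In characteristic zero this makes $h_1/h_0$ constant, contradicting the linear independence of $h_0$ and $h_1$. $\square$

### B.10 Proof of Proposition 11

**Proof.** Work over $\mathbb C$, and omit the free variables $u^{[i]}$. The unipotent part of $P$ acts by $q_i\mapsto q_i-ag_i$, which fixes $c$ and $t$. The group $\mathrm{SL}_2$ fixes $t$ and $\operatorname{disc}(c)$. So the proposed generators are invariant.

For $v=(\lambda_1g_1+\lambda_2g_2)^\perp$, we have $g_1(v)=-\mathcal J\lambda_2$ and $g_2(v)=\mathcal J\lambda_1$. Hence $c(v)=-\mathcal J\,t(\lambda)$. The map $\lambda\mapsto v$ has determinant $\mathcal J$, so taking discriminants gives $\mathcal J^6\Delta=\mathcal J^4\operatorname{disc}(t)$. This is the stated relation.

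On the cross section $\mathcal K$ of B.2, the linear map $(q_1,q_2)\mapsto c$ is injective. Indeed, $c=0$ forces $q_i=ay_i$, whose divergence is $3a$. So the four coefficients of $t$ are linear coordinates on $\mathcal K$. As in B.2, these coefficients and $\mathcal J$ are algebraically independent, and every invariant is a polynomial in them divided by a power of $\mathcal J$.

Let $\mathcal B$ be the algebra generated by $\mathcal J$, $\Delta$ and the coefficients of $t$. It remains to show that $\mathcal JR\in\mathcal B$ implies $R\in\mathcal B$ for every invariant $R$. Write $\mathcal JR=\mathcal J\Phi_1+\Phi_0(t,\Delta)$ with $\Phi_1\in\mathcal B$. Then $\Phi_0(t,\Delta)$ vanishes where $\mathcal J=0$.

The jets $(y_1,\,y_2^2-sy_1^2)$ have $\mathcal J=0$, $t=\lambda_1^2\lambda_2$ and $\Delta=4s$. Mixing the channels by $\mathrm{GL}_2$ moves $t$ through all cubics with one double and one simple root, and multiplies $\Delta$ by a nonzero factor. Thus $\Phi_0$ vanishes on the whole hypersurface $\operatorname{disc}(t)=0$ in $\mathbb C^5$. The discriminant is irreducible, so it divides $\Phi_0$. Since $\operatorname{disc}(t)=\mathcal J^2\Delta$, we obtain $R\in\mathcal B$.

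Finally, the six generators have transcendence degree five and the relation is irreducible, so it generates the ideal of relations. $\square$
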